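# A short proof of the complexity bound for an interior point algorithm based on algebraic equivalent transformation for convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kraria, Merikhi, and Benterki proposed a full-Newton step algorithm for convex quadratic optimization based on the function $\psi(t)=t^{5/4}$. We give a short, self-contained proof of their complexity theorem. We keep their update parameter $\theta=\frac{1}{7\sqrt n}$ and their starting points, which are strictly feasible, lie in the domain of the transformation, and have proximity less than $\frac14$. With $\Lambda=\ln\big(\mu^0(n+\frac3{16})/\epsilon\big)$, the duality gap is reduced to $\epsilon$ within $\lceil 7\sqrt n\,\Lambda\rceil+1$ iterations, which is the count given by their proof, and within $7\sqrt n\,\Lambda$ iterations if $\Lambda\ge4$. The proof uses one lemma in one variable and one lemma on a single iteration. It applies whether the barrier parameter is updated before or after the Newton step.

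**AMS subject classifications (2020):** 90C51; 90C20.

**Keywords:** Interior point algorithm; Convex quadratic programming; Algebraic transformation; Iteration complexity.

## 1 Introduction

Primal-dual interior point methods solve convex quadratic optimization (CQO) problems by applying Newton's method to the equations of the central path. Equivalent forms of these equations lead to different search directions. This is the basis of the algebraic equivalent transformation (AET) technique.

Darvay [2] developed the technique for linear optimization with the square root function, and Achache [1] carried it over to CQO. Later, Darvay and Takács [3] used the equation $\psi(\frac{xs}{\mu})=\psi(\sqrt{\frac{xs}{\mu}})$ with $\psi(t)=t^2$, and Kheirfam and Nasrollahi [5] treated higher powers. Recently, Kraria, Merikhi, and Benterki [6] took $\psi(t)=t^{5/4}$ for CQO. Their main result [6, Theorem 1] is the iteration bound $7\sqrt n\ln\big(\mu^0(n+\frac3{16})/\epsilon\big)$, up to rounding, which they derive from seven lemmas.

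For $P_*(\kappa)$-linear complementarity problems, Illés, Rigó, and Török [4] analyzed a whole class of transformations defined by pointwise inequalities. Lee and Yun [7] extended that analysis to infeasible methods. Ma, Végh, and Vladu [8, Section 4.2] gave a simple analysis of a different, modified Newton direction.

Our aim is to shorten the proof of the theorem of [6] without changing the direction, the parameters, or the starting points. The idea is to compare the direction of [6] with Darvay's original one. In the usual scaled notation, Darvay's direction satisfies $v+\frac12p_v=e$. Writing $h(v)=\frac12p_v$ for the direction of [6], we show that
$$
e\le v+h(v)\le e+\tfrac{25}{16}h(v)^2 .
$$
The upper bound follows from Bernoulli's inequality and $ab\le\frac14(a+b)^2$. Strict feasibility, the duality gap, and the new proximity can then be handled in a single lemma.

Section 2 fixes the notation, and Section 3 recalls the direction and the algorithm. Section 4 contains the proof, which uses no result from the cited papers. Section 5 compares it with earlier analyses, and Section 6 concludes.

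## 2 Preliminaries

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. The primal and dual problems are
$$
\min\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\Big\},\tag{P}
$$
$$
\max\Big\{-\tfrac12x^TQx+b^Ty:\ A^Ty+s=Qx+c,\ s\ge0\Big\}.\tag{D}
$$
Their strictly feasible points form the set
$$
\mathcal F^0=\{(x,y,s):\ Ax=b,\ A^Ty+s=Qx+c,\ x>0,\ s>0\}.
$$
On $\mathcal F^0$, the two objective values differ by the duality gap $x^Ts$.

Products, quotients, functions, and inequalities of vectors are taken componentwise. We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For $(x,y,s)\in\mathcal F^0$ and $\mu>0$, we put
$$
v=\sqrt{\frac{xs}{\mu}},
$$
so that the central path is described by $v=e$.

## 3 The search direction for CQO

Let $L=1/\sqrt[5]{16}$ and
$$
h(t)=\frac{4t\,(1-t^{5/4})}{5\,(2t^{5/4}-1)},\qquad t>L .
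$$
For $v>Le$, linearizing $\psi(v^2)=\psi(v)$ with $\psi(t)=t^{5/4}$ gives the Newton system of [6]:
$$
\begin{aligned}
A\Delta x&=0,\\
-Q\Delta x+A^T\Delta y+\Delta s&=0,\\
s\Delta x+x\Delta s&=2\mu v\,h(v).
\end{aligned}\tag{1}
$$
The proximity measure of [6] is
$$
\delta(x,s,\mu)=\|h(v)\| .
$$
The interval $(L,+\infty)$ is the domain of the transformation in [6], and $v>Le$ is assumed in its analysis (see [6, Lemma 2]). Accordingly, every bound on $\delta(x,s,\mu)$ below, whether assumed or proved, includes the assertion that $v>Le$.

We use the standard scaling, as in [1, 2, 6]:
$$
d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},\qquad g=\frac{d_x-d_s}{2}.
$$
The first two equations of (1) give $\mu\,d_x^Td_s=\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$. The third gives $d_x+d_s=2h(v)$. Hence
$$
d_x=h(v)+g,\qquad d_s=h(v)-g,\qquad \|g\|^2=\|h(v)\|^2-d_x^Td_s\le\|h(v)\|^2 .\tag{2}
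$$

**Remark 1.** The square system (1) has a unique solution. Indeed, a solution of the homogeneous system has $d_s=-d_x$ and $d_x^Td_s\ge0$, so $\Delta x=\Delta s=0$. Then $A^T\Delta y=0$, and therefore $\Delta y=0$.

The method of [6] is the following.

> **Algorithm 1**
>
> **Input:** $\epsilon>0$; $\theta=\frac1{7\sqrt n}$; $(x^0,y^0,s^0)\in\mathcal F^0$ with $\delta(x^0,s^0,\mu^0)<\frac14$, where $\mu^0=\frac{(x^0)^Ts^0}{n}$.
>
> Set $(x,y,s):=(x^0,y^0,s^0)$ and $\mu:=\mu^0$.
>
> **While** $x^Ts>\epsilon$ **do**
>
> 1. $\mu:=(1-\theta)\mu$;
> 2. solve (1) and set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.
>
> **end While**

The analysis in [6, Lemmas 6 and 7] performs step 2 before step 1. We call that version **Algorithm 1′**, and we treat both versions.

## 4 Analysis of convergence and complexity

The first lemma contains everything we need to know about $h$.

**Lemma 1.** *On $(L,+\infty)$, the function $h(t)$ has the sign of $1-t$, and $|h(t)|-t$ is nonincreasing. Moreover,*
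$$
1\le t+h(t)\le1+\tfrac{25}{16}h(t)^2\qquad\text{for all } t>L,\tag{3}
$$
$$
h(t)\le1-t^2\qquad\text{if } \tfrac34\le t^2\le1.\tag{4}
$$

*Proof.* Put $r=1/(2t^{5/4}-1)>0$, so that $t\frac{dr}{dt}=-\frac54(r+r^2)$. Then
$$
h(t)=\tfrac45\,tr\,(1-t^{5/4})=\tfrac25\,(tr-t),\qquad h'(t)=-\frac25-\frac r{10}-\frac{r^2}2 .
$$
For $t\le1$ we have $r\ge1$, so $h'\le-1$. For $t\ge1$ we have $r\le1$, so $-1\le h'<0$. Since $h(1)=0$, this proves the first sentence of the lemma and the lower bound in (3).

Bernoulli's inequality $1-t^{5/4}\le\frac54(1-t)$ gives $h(t)\le tr(1-t)$. Using $ab\le\frac14(a+b)^2$, we obtain
$$
t+h(t)-1\le(1-t)(tr-1)\le\tfrac14(tr-t)^2=\tfrac{25}{16}h(t)^2 .
$$
Finally, if $\frac34\le t^2\le1$, then $t^{5/4}\ge t^2\ge\frac34$. Thus $r\le2$ and $h(t)\le2t(1-t)\le1-t^2$. □

The second lemma treats a full Newton step and a reduction of $\mu$ together.

**Lemma 2.** *Let $(x,y,s)\in\mathcal F^0$ and $\delta=\delta(x,s,\mu)\le\frac12$. Then $(x_+,y_+,s_+)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$ belongs to $\mathcal F^0$, and*
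$$
x_+^Ts_+\le\mu(n+4\delta^2),\tag{5}
$$
$$
\delta(x_+,s_+,\mu/\lambda^2)\le2\delta^2+(\lambda-1)\sqrt n\qquad\text{for } 1\le\lambda\le\tfrac{13}{12}.\tag{6}
$$

*Proof.* Write $h_i=h(v_i)$ and $w=v+h(v)$. By (2),
$$
x_+=\frac xv\,(w+g),\qquad s_+=\frac sv\,(w-g),\qquad x_+s_+=\mu(w^2-g^2).
$$
By (3) and (2), we have $w_i\ge1$ and $|g_i|\le\frac12$, so $x_+>0$ and $s_+>0$. System (1) preserves the linear constraints, so the new point is in $\mathcal F^0$. Since $h_i^2\le\frac14$, inequality (3) also gives $w_i^2\le(1+\frac{25}{16}h_i^2)^2\le1+4h_i^2$. Summing over $i$ proves (5).

Now let $t=\lambda\sqrt{w_i^2-g_i^2}$, which is the $i$th component of $\sqrt{x_+s_+/(\mu/\lambda^2)}$. By (3) and $\frac{25}{16}\cdot\frac{13}{12}<\sqrt3$,
$$
t^2\ge1-g_i^2\ge\tfrac34,\qquad t\le\lambda w_i\le\lambda+\sqrt3\,h_i^2 .
$$
In particular, $t>L$. There are two cases.

- If $t\le1$, then (4) gives $|h(t)|\le1-t^2\le g_i^2$.
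- If $t\ge1$, then (3) gives $|h(t)|=-h(t)\le t-1\le\lambda-1+\sqrt3\,h_i^2$.

In both cases, $|h(t)|\le\lambda-1+\sqrt{g_i^4+3h_i^4}$. By (2), we have $\sum_i(g_i^4+3h_i^4)\le\|g\|^4+3\delta^4\le4\delta^4$. The triangle inequality now gives (6). □

We can now count the iterations. If $\epsilon\ge(x^0)^Ts^0$, then no iteration is performed, so we leave this case aside.

**Theorem 1.** *Let $\theta=\frac1{7\sqrt n}$, let $(x^0,y^0,s^0)\in\mathcal F^0$, and let $\mu^0=\frac{(x^0)^Ts^0}{n}$. Assume that $v^0=\sqrt{x^0s^0/\mu^0}>Le$ and $\delta(x^0,s^0,\mu^0)<\frac14$. For $0<\epsilon<(x^0)^Ts^0$, put*
$$
\Lambda=\ln\frac{\mu^0(n+\frac3{16})}{\epsilon},\qquad K=7\sqrt n\,\Lambda .
$$
*Then Algorithms 1 and 1′ are well defined, and all their iterates are strictly feasible. Each reaches $x^Ts\le\epsilon$ after at most*
$$
\Big\lceil K-\frac\Lambda2\Big\rceil+1
$$
*iterations. This number is always at most $\lceil K\rceil+1$, and it is at most $K$ if $\Lambda\ge4$.*

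*Proof.* We ignore the stopping test and bound the duality gap along the resulting sequence. Let $\mu_k$ be the parameter used in the $k$th Newton step, and let $\delta_k=\delta(x^{k-1},s^{k-1},\mu_k)$. Put $\lambda=(1-\theta)^{-1/2}$, so that $\mu_{k+1}=\mu_k/\lambda^2$. Since $\theta\le\frac17$,
$$
\lambda-1\le\frac{\lambda^2-1}2=\frac{\theta}{2(1-\theta)}\le\frac1{12\sqrt n}.
$$
By Remark 1 and Lemma 2, as long as $\delta_k\le\frac12$, the $k$th step exists, is strictly feasible, and satisfies
$$
\delta_{k+1}\le2\delta_k^2+\tfrac1{12},\qquad (x^k)^Ts^k\le\mu_k(n+4\delta_k^2).\tag{7}
$$
We show that (7) applies at every step and that
$$
(x^{k+1})^Ts^{k+1}\le(1-\theta)^k\mu^0\big(n+\tfrac3{16}\big)\qquad\text{for all } k\ge1.\tag{8}
$$

*Algorithm 1′.* Here $\mu_{k+1}=(1-\theta)^k\mu^0$ and $\delta_1<\frac14$. By (7) and induction, $\delta_{k+1}\le\frac5{24}<\frac14$ for all $k\ge1$. Since $4(\frac5{24})^2<\frac3{16}$, inequality (8) follows.

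*Algorithm 1.* Here $\mu_{k+1}=(1-\theta)^{k+1}\mu^0$. Lemma 1 gives $|h(\lambda v^0)|\le|h(v^0)|+(\lambda-1)v^0$. As $\|v^0\|=\sqrt n$, we get $\delta_1<\frac14+\frac1{12}=\frac13$. By (7) and induction, $\delta_{k+1}\le\frac{11}{36}<\frac13$ for all $k\ge1$. Since $4(\frac{11}{36})^2<\frac38$, inequality (8) follows from
$$
(1-\theta)\big(n+\tfrac38\big)\le n+\tfrac3{16}.
$$
This holds because $\theta(n+\frac38)$ equals $\frac{11}{56}>\frac3{16}$ for $n=1$, and exceeds $\frac{\sqrt2}7>\frac3{16}$ for $n\ge2$.

Finally,
$$
-\ln(1-\theta)=\sum_{j\ge1}\frac{\theta^j}{j}\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\frac1{7\sqrt n-\frac12}.
$$
Hence the right-hand side of (8) is at most $\epsilon$ for $k=\lceil(7\sqrt n-\frac12)\Lambda\rceil=\lceil K-\frac\Lambda2\rceil\ge1$. If $\Lambda\ge4$, then $k+1<K-\frac\Lambda2+2\le K$. □

## 5 Comparison with earlier analyses

**The statement.** In [6, Theorem 1] the bound is written as $K$, without rounding. It is obtained by substituting $\theta$ in [6, Lemma 7], which says that $k+1$ iterations suffice when $k\ge K$. The count established there is therefore $\lceil K\rceil+1$, for Algorithm 1′. Theorem 1 gives this count for both versions, and it gives the unrounded bound $K$ when $\Lambda\ge4$.

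The unrounded bound cannot hold for every $\epsilon$. Take $n\ge2$, a starting point with $x^0s^0=\mu^0e$, and $\epsilon$ just below $n\mu^0$. Then $0<K<\frac{21}{16\sqrt n}<1$. However, Algorithm 1 needs at least one iteration. Algorithm 1′ needs at least $2=\lceil K\rceil+1$, because its first step is zero.

For Algorithm 1, the count $\lceil K\rceil$ also holds whenever $K>4$, and in particular whenever $\epsilon\le\frac12(x^0)^Ts^0$. Indeed, (7) gives $\delta_3<0.28$, then $\delta_4<\frac14$, and then $\delta_k\le\frac5{24}$ for $k\ge5$. Thus $(x^k)^Ts^k\le\exp(-k\theta)\,\mu^0(n+\frac3{16})$ for $k\ge5$.

Quadratic convergence is the case $\lambda=1$ of (6):
$$
\delta(x_+,s_+,\mu)\le2\delta^2\qquad\text{for }\delta\le\tfrac12 .
$$
The corresponding estimate in [6, Lemma 4] has a constant of about $2.128$ and assumes $\delta<\frac14$.

**The proof.** The scaling and the relations (2) are standard. When $w=e$, the identity $x_+s_+=\mu(w^2-g^2)$ is the one underlying the analysis of Darvay's direction in [1, 2]. The inequality $w^2\ge e$ is one of the conditions defining the class of [4], as recalled in [7, Definition 2.2]. Our simplification comes from estimating $w$ itself, from both sides, and it has three effects.

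1. Strict feasibility follows at once from $w\ge e>|g|$. In [6, Lemma 1], and also in [7, Lemma 4.1], one introduces a step length, bounds the product of the iterates along the whole segment, and concludes by continuity.

2. No auxiliary quotient has to be studied. The proof in [6] needs the three facts
$$
\frac{2t^{13/4}+3t^2}{10t^{5/4}-5}\ge1,\qquad
0\le\frac{36t^{9/2}-12t^{13/4}+t^2-(10t^{5/4}-5)^2}{16(t-t^{9/4})^2}\le3,
$$
$$
\frac{d}{dt}\,\frac{4t-4t^{9/4}}{(10t^{5/4}-5)(1-t^2)}\le0,
$$
for $t>L$, $t\ne1$, and their verification is not written out there. The framework of [4, 7] takes bounds on such quotients as hypotheses, so they would still have to be checked for this direction. Here Lemma 1, proved in full, replaces them.

3. The single estimate (6) gives the domain condition, quadratic convergence, and the effect of updating $\mu$. These take Lemmas 2, 3, 4, and 6 in [6].

## 6 General conclusion

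We have derived the complexity theorem of [6], under its original assumptions and with the rounding made explicit, from two short lemmas. The main point is inequality (3), which says that the direction generated by $\psi(t)=t^{5/4}$ differs from Darvay's direction by a nonnegative term of second order. The argument also covers the order of steps printed in Algorithm 1. Since it uses $\psi$ only through Lemma 1, it would be natural to look for analogues of that lemma for other transformations.
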